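# The Search Cost of Personalized Truncation, to First Order, for Every Privacy Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under personalized differential privacy (PDP), each user $u$ has their own privacy parameter $\Phi(u)\in[\varepsilon_{\min},\varepsilon_{\max}]$. A natural target for estimating a sum is the error of the best personalized truncation in hindsight. Sun, Dong, Qiu and Yi reach this target with probability $1-\beta$, except that its noise term is multiplied by $4t\ln(t/\beta)$. Here $t=\lceil\log_2(B\varepsilon_{\max}/\varepsilon_{\min})\rceil$, and $B$ bounds each user's contribution. We determine the best possible multiplier to first order, separately for every $\Phi$. For non-negative integer data, real-valued truncation thresholds, $\varepsilon_{\max}=O(1)$ and $\beta\le1/4$, it equals $H\pm O(\ln(H+2))$. The quantity $H$ is an explicit function of $\Phi$, $B$ and $\beta$. It never exceeds $\ln((t+1)/\beta^2)+3$, and can stay constant while $t$ grows. Our mechanism works under user-level PDP with jointly owned values, so it supports SJA queries with self-joins. The lower bound holds even when each value has a single owner.

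**Additional Key Words and Phrases:** Differential privacy; personalized privacy; SJA query processing

## 1 INTRODUCTION

Many aggregate queries over a private database reduce to estimating $\mathrm{Sum}(\mathbf I)$, the total of the values in an instance $\mathbf I$. A value may belong to one user or, after a join, to several. Under *personalized differential privacy (PDP)* [14], a public function $\Phi$ gives each user $u$ a privacy parameter $\Phi(u)$. The Laplace mechanism then needs noise of scale $B/\varepsilon_{\min}$, where $B$ bounds a user's contribution. On most instances this is far too much.

**Personalized truncation.** Sun, Dong, Qiu and Yi [20] proposed to cap the contribution of each user $u$ at an individual threshold $\boldsymbol\tau(u)$. The truncated instance $\mathbf I_{\boldsymbol\tau}$ needs noise of scale only $\|\boldsymbol\tau\|_\Phi:=\sup_u\boldsymbol\tau(u)/\Phi(u)$, which gives

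$$\mathrm{Error}(\mathbf I,\boldsymbol\tau)=\mathrm{Sum}(\mathbf I)-\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})+\|\boldsymbol\tau\|_\Phi .$$

The best $\boldsymbol\tau$ depends on the data, so it has to be found privately.

**The search cost.** We say that a mechanism $\mathcal M$ has *search cost* $R$ if, on every $\mathbf I$, with probability at least $1-\beta$,

$$|\mathcal M(\mathbf I)-\mathrm{Sum}(\mathbf I)|\le\min_{\boldsymbol\tau}\big(\mathrm{Sum}(\mathbf I)-\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})+R\,\|\boldsymbol\tau\|_\Phi\big).\tag{1}$$

For $R\ge1$, this implies an error of at most $R\cdot\min_{\boldsymbol\tau}\mathrm{Error}(\mathbf I,\boldsymbol\tau)$. The main result of [20] (Theorems 5.2 and 6.2 there) is (1) for integer-valued $\boldsymbol\tau$, with

$$R=4t\ln(t/\beta),\qquad t=\lceil\log_2(B\varepsilon_{\max}/\varepsilon_{\min})\rceil .$$

We let $\boldsymbol\tau$ take all non-negative real values, which makes (1) a stronger guarantee. Let $R^*=R^*(\Phi,B,\beta)$ be the infimum of the search cost over all $\Phi$-PDP mechanisms.

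Techniques from standard DP [9, 19] can bring the cost down to $O(\ln(t/\beta))$, and we take this as the baseline. They lose a constant factor in the leading term. Moreover, $t$ sees only the two extreme values of $\Phi$, which can be misleading.

*Example 1.1.* Let $B=1$. Suppose many users have $\Phi(u)=1$, and for each $i=1,\dots,t$ one further user has $\Phi(u)=2^{-i}$. For constant $\beta$, the bounds above are of order $t\ln t$ and $\ln t$. We will see that $R^*=O(1)$. If instead each of these privacy levels is shared by infinitely many users, then $t$ is unchanged but $R^*=(1+o(1))\ln t$. □

**Our results.** We identify the quantity that governs $R^*$. The *mass* of a set $V$ of users is $\mu(V)=\sum_{u\in V}\Phi(u)$, possibly infinite. A user $u$ is *active* in an interval $Q$ if $Q$ meets $[1/\Phi(u),B/\Phi(u)]$, the range of noise scales that the data of $u$ may call for. Let $m(Q)$ be the mass of the users of the universe $\mathcal U$ who are active in $Q$. Put $L=\lceil\ln(1/\beta)\rceil$.

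A *run* is an interval $[x,x')$ whose endpoints are integer powers of 2. It is *$k$-heavy* if

$$m([x,x'))\ge k\quad\text{and}\quad m([x,\infty))\ge k+2L .$$

Let $P(k)$ be the largest number of disjoint $k$-heavy runs, and define

$$h=\min\{k\in\mathbb Z_{\ge1}:P(k)\le e^k\},\qquad H=\min\{\mu(\mathcal U),\ h+2L\}.\tag{2}$$

**Theorem 1.2.** *Let $0<\varepsilon_{\min}\le\varepsilon_{\max}=O(1)$ and $\beta\le1/4$. For every $\Phi:\mathcal U\to[\varepsilon_{\min},\varepsilon_{\max}]$ and every integer $B\ge1$,*

$$H-O(\ln\ln(H+16))\ \le\ R^*\ \le\ H+O(\ln(H+2)).$$

*The upper bound holds under user-level PDP with jointly owned values. The lower bound already holds under tuple-level PDP.*

The theorem has three consequences.

- *A smaller cost for all $\Phi$.* Since $P(k)\le t+1$, we have $H\le\ln((t+1)/\beta^2)+3$. So $4t\ln(t/\beta)$ improves to $(1+o(1))\ln(t/\beta^2)$ as $t/\beta\to\infty$.
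- *Adaptivity to $\Phi$.* With $q$ distinct privacy levels, $P(k)\le q(\log_2B+2)$, however far apart the levels are. In Example 1.1, $P(k)\le1$ in the first case and $P(k)=t+1$ in the second.
- *No first-order cost for joins.* Allowing jointly owned values changes $R^*$ by at most $O(\ln(H+2))$.

The lower bound of Theorem 1.2 uses real-valued thresholds. Theorem 7.2 shows that in the worst case over $\Phi$, the bound $\ln(t/\beta^2)$ is also first-order optimal for integer thresholds and for the weaker ratio guarantee.

Our results are theoretical, and the constant in the $O(\ln(H+2))$ term is large. For moderate parameters the simple mechanism of Section 4 has the better bound.

## 2 RELATED WORK

PDP was introduced in [1, 14]. Sensitivities that vary from user to user were studied by Cummings and Durfee [6]. Recent work treats mean estimation under PDP [5, 7, 10], and the combination of record-level and user-level personalization when each record has one owner [8]. The closest work is [20], whose model, benchmark and linear program we adopt. That program descends from [9, 16].

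Under standard DP, the generalized exponential mechanism of Raskhodnikova and Smith [19] selects among $t$ Lipschitz extensions at a cost of $4\ln(t/\beta)$ times the sensitivity over $\varepsilon$. The selected extension must then be released with additional noise. Doubly logarithmic optimality ratios, of the optimal order, are known for sums [11] and for SJA queries [9]. These results do not determine the leading constant, and they do not address a given non-uniform $\Phi$.

We use several ideas from this literature. Our function $\ell$ in Section 6 is a fractional, weighted form of the deletion distance in inverse sensitivity mechanisms [2, 12]. The link between such distances and interior point problems appears in [3, 17]. Searching a binary tree over the domain for a private interior point goes back to [4, 15]. Lemma 5.1 modifies the exponential mechanism [18], and is related to the folklore trick of mixing in a fixed distribution to obtain pure DP. The lower bounds are packing arguments [13]. The new ingredients are the quantity $H$, the selection lemma, and the scores to which we apply it.

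## 3 PRELIMINARIES

### 3.1 The Privacy Model

We follow [20]. The user universe $\mathcal U$ may be infinite. An instance $\mathbf I$ assigns an integer $\mathbf I(\boldsymbol u)\ge0$ to each nonempty set $\boldsymbol u$ of users, who own that value jointly. Finitely many values are nonzero, and the values owned by any one user add up to at most $B$. In the *tuple-level* model, only singletons own nonzero values. We write $\mathbf I\overset{u}{\sim}\mathbf I'$ if one instance arises from the other by deleting some values, each of which has $u$ among its owners.

**Definition 3.1 (PDP).** *A mechanism $\mathcal M$ is $\Phi$-PDP if $\Pr[\mathcal M(\mathbf I)\in A]\le e^{\Phi(u)}\Pr[\mathcal M(\mathbf I')\in A]$ for all $\mathbf I\overset{u}{\sim}\mathbf I'$ and all measurable $A$.*

By induction, adding the data of a set $V$ of users changes any probability by a factor of at most $e^{\mu(V)}$. We assume no relation between $\varepsilon_{\min}$ and the size of the instance. Algorithms use exact real arithmetic.

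### 3.2 The Truncated Sum

As in [20], $\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})$ is the value of the linear program (LP)

$$\max\sum_{\boldsymbol u}\mathbf J(\boldsymbol u)\quad\text{s.t.}\quad\sum_{\boldsymbol u\ni u}\mathbf J(\boldsymbol u)\le\boldsymbol\tau(u)\ \ \text{for all }u,\qquad0\le\mathbf J\le\mathbf I .$$

Among thresholds with $\|\boldsymbol\tau\|_\Phi\le s$, the best is $\boldsymbol\tau=s\Phi$. Let $F_{\mathbf I}(s)$ be its value. As the value of a parametric LP, $F_{\mathbf I}$ is concave and piecewise linear. It is non-decreasing, with $F_{\mathbf I}(0)=0$ and $F_{\mathbf I}\le\mathrm{Sum}(\mathbf I)$.

For a function $f$, write $\partial^\pm f$ for its one-sided derivatives, and put

$$G_f(\kappa)=\max_{s\ge0}\,(f(s)-\kappa s),\qquad G_{\mathbf I}=G_{F_{\mathbf I}} .$$

The right side of (1) equals $\mathrm{Sum}(\mathbf I)-G_{\mathbf I}(R)$. Hence every output in $[G_{\mathbf I}(R),\mathrm{Sum}(\mathbf I)]$ satisfies (1).

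**Lemma 3.2.** *Let $F=F_{\mathbf I}$.*

*(a) If $\mathbf I^-$ arises from $\mathbf I$ by deleting values that each have an owner in $V$, then $0\le F(s)-F_{\mathbf I^-}(s)\le s\mu(V)$.*

*(b) The slope of $F$ on $[x,\infty)$ is at most $m([x,\infty))$.*

*(c) If $0\le x<x'$, $\rho>1$ and $m([x/\rho,\rho x'))\le k$, then $\partial^+F(x)-\partial^-F(x')\le k\frac{\rho+1}{\rho-1}$.*

*Proof.* (a) A solution for $\mathbf I^-$ is feasible for $\mathbf I$. Conversely, zeroing the deleted values in a solution for $\mathbf I$ loses at most $s\Phi(u)$ for each $u\in V$.

(b) Let $x\le s<s'$. A user who is not active in $[x,\infty)$ has $B<s\Phi(u)$, so this user's constraint is redundant. Take an optimal solution at $s'$, and lower the load of each active user in turn to at most $s\Phi(u)$. Each step loses at most $(s'-s)\Phi(u)$.

(c) Obtain $\mathbf I^-$ by deleting every value that has an owner active in $[x/\rho,\rho x')$. Each remaining owner $u$ is of one of two kinds:

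- $s\Phi(u)>B$ throughout $[x/\rho,\rho x']$. The constraint of $u$ is then redundant.
- $s\Phi(u)\le1$ throughout this interval. The bound $\mathbf J(\boldsymbol u)\le\mathbf I(\boldsymbol u)$ is then redundant for every nonzero value that $u$ owns.

Values with no owner of the second kind are kept in full. The other values form an LP that is homogeneous in $s$. So $F_{\mathbf I^-}$ is affine on $[x/\rho,\rho x']$.

On this interval $D=F-F_{\mathbf I^-}$ is concave, and $0\le D(s)\le ks$ by (a). Comparing with chords,

$$\partial^+D(x)\le\frac{D(x)-D(x/\rho)}{x-x/\rho}\le\frac{k\rho}{\rho-1},\qquad\partial^-D(x')\ge\frac{D(\rho x')-D(x')}{(\rho-1)x'}\ge-\frac{k}{\rho-1}.$$

If $x=0$, use $\partial^+D(0)\le k$ in place of the first bound. Subtracting proves the claim. □

## 4 A SIMPLE MECHANISM

We begin with a mechanism of the baseline order. The algorithm of [20] divides the privacy budget among $t$ noisy estimates and reports the largest. Algorithm 1 solves essentially the same LPs but draws a single random number, so nothing has to be divided.

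> **Algorithm 1: Simple PDP Sum**
> **Input:** $\mathbf I,\Phi,B,\beta$
> 1. Let $s_i=2^i/\varepsilon_{\max}$ for $i=0,\dots,t$.
> 2. Define $\Lambda(y)=\frac{\beta}{2(t+1)}\sum_i\exp\big((F_{\mathbf I}(s_i)-y)/(2s_i)\big)$.
> 3. Draw $\xi$ uniformly from $(0,1)$ and solve $\Lambda(Y)=\xi/(1-\xi)$.
> 4. **Return** $\max\{Y,0\}$.

**Theorem 4.1.** *For any $\Phi$ and $\beta\in(0,1)$, Algorithm 1 is $\Phi$-PDP and has search cost $4K$, where $K=\ln(4(t+1)/\beta^2)$.*

*Proof.* Privacy first. We have $\Pr[Y\le y]=1/(1+\Lambda(y))$, so $Y$ has density $|\Lambda'|/(1+\Lambda)^2$. By Lemma 3.2(a), adding data of $u$ multiplies the numerator by a factor in $[1,e^{\Phi(u)/2}]$ and the denominator by a factor in $[1,e^{\Phi(u)}]$. The density thus changes by a factor of at most $e^{\Phi(u)}$.

For utility, $\Lambda(\mathrm{Sum}(\mathbf I))\le\beta/2$, so $\Pr[Y>\mathrm{Sum}(\mathbf I)]\le\beta/2$. At $y^*=\max_i(F_{\mathbf I}(s_i)-2Ks_i)$ we have $\Lambda(y^*)\ge2/\beta$, so $\Pr[Y<y^*]\le\beta/2$.

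The function $F_{\mathbf I}$ is linear on $[0,s_0]$ and constant beyond $s_t$. So $G_{\mathbf I}(4K)$ is attained at $0$ or at some $s\in[s_0,s_t]$. In the latter case, the index $i$ with $s\le s_i<2s$ shows that $y^*\ge G_{\mathbf I}(4K)$. □

In the default setting of [20] ($B=10^7$, $\Phi\in[10^{-3},2]$, $\beta=0.1$) we have $t=35$, and the bound falls from about 820 to about 38.

Algorithm 1 still has three sources of loss. It halves the exponent to pay for normalization, it rounds the scale to a power of 2, and it searches all $t+1$ scales whatever $\Phi$ is. The next two sections remove them.

## 5 SELECTION AT THE FULL PRIVACY BUDGET

Given scores $r(c)$ that change by at most $\phi$ between neighbors, the exponential mechanism obtains $\phi$-indistinguishability from weights $e^{-r(c)/2}$. We need probabilities that decay like $e^{-r(c)}$. This is possible when few candidates have a small score. The idea is to leave the distant candidates unnormalized, and to pass the leftover probability to the nearby ones, whose weights vary slowly.

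Let $\mathcal C$ be a countable set. Fix $N\ge1$ and $z$ such that $\eta:=e^{-z/3}\le1/(10N)$. For $r:\mathcal C\to[0,\infty)$, define

$$w(c)=\min\{1,e^{z-r(c)}\},\quad g(c)=(e^{-r(c)/3}-\eta)_+,\quad W=\sum_cw(c),\quad Z=\sum_cg(c).$$

Call $r$ *regular* if some candidate has score 0 and $W\le N$. For regular $r$,

$$p_r(c)=\eta\,w(c)+(1-\eta W)\,\frac{g(c)}{Z}\tag{3}$$

is a probability distribution, and $p_r(c)=\eta w(c)$ whenever $r(c)\ge z$.

**Lemma 5.1.** *Let $r^\lambda$, $\lambda\in[0,1]$, be regular scores such that each $\lambda\mapsto r^\lambda(c)$ is $\phi$-Lipschitz. Then $e^{-\phi}\le p_{r^1}(c)/p_{r^0}(c)\le e^{\phi}$ for every $c$.*

*Proof.* Each $\ln w(c)$ is $\phi$-Lipschitz in $\lambda$, and hence so is $\ln W$. A candidate with $g(c)>0$ for some $\lambda$ has $w(c)\ge e^{-\phi}$ at $\lambda=0$, so there are finitely many such candidates. Also $Z\ge1-\eta\ge0.9$.

Thus all the quantities above are Lipschitz in $\lambda$, and at almost every $\lambda$ they are all differentiable. Dots denote derivatives at such a point. It suffices to show that $|\dot p(c)|\le\phi\,p(c)$.

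If $r(c)\ge z$, then $g(c)=0$ is a minimum, so $\dot g(c)=0$. Hence $|\dot p(c)|=\eta|\dot w(c)|\le\phi\,p(c)$.

If $r(c)<z$, then $w(c)=1$, $\dot w(c)=0$ and $|\dot g(c)|\le\frac\phi3(g(c)+\eta)$. There are at most $N$ such candidates, and $N\eta\le0.1\le Z/9$. Therefore

$$|\dot Z|\le\tfrac\phi3(Z+N\eta)\le\tfrac{10}{27}\phi Z .$$

The factor $\alpha=1-\eta W$ lies in $[0.9,1]$ and satisfies $|\dot\alpha|\le\phi/10\le\phi\alpha/9$. With $q=\alpha g(c)/Z$, we obtain

$$|\dot p(c)|=|\dot q|\le\Big(\frac13+\frac{10}{27}+\frac19\Big)\phi q+\frac{\phi\eta\alpha}{3Z}\le\phi(q+\eta)=\phi\,p(c).\qquad\square$$

## 6 OPTIMAL SUM ESTIMATION UNDER USER-LEVEL PDP

If $H=\mu(\mathcal U)$, then $F_{\mathbf I}(s)\le Hs$ by Lemma 3.2(a). So $G_{\mathbf I}(H)=0$, and always returning 0 has search cost $H$. From now on, assume $H=h+2L<\mu(\mathcal U)$.

Let $z$ be the least positive integer with $e^{z/3}\ge220(H+3z+4)^4$, so that $z=O(\ln(H+2))$. Set

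$$a=L+z+2,\qquad b=a+h+z+2,\qquad R=b+L+z=H+3z+4,\qquad N=22R^4 .$$

Then $\eta\le1/(10N)$, as Section 5 requires. Let $\rho$ be the power of 2 in $[2R,4R)$, and let $\gamma=\frac{\rho-1}{\rho+1}\ge1-1/R$. Since $R\ge14$, we have $2\log_2\rho+2\le R$.

We aim to output a value close to $G_{\mathbf I}(\kappa)$ for some $\kappa\in[a,b]$. The margins of about $L$ on the two sides of this window pay for the failure probability. Its width of about $h$ pays for finding the right scale among roughly $e^h$ possibilities.

### 6.1 Choosing the Scales

This step uses only public information. A *block* is a run $[\sigma,2\sigma)$. Let $\bar s$ be the largest power of 2 with $m([\bar s,\infty))\ge h+2L$.

Scan the blocks upwards, from the one containing $1/\varepsilon_{\max}$ through $[\bar s,2\bar s)$. Whenever the run $Q$ scanned since the last mark reaches $m(Q)\ge h$, *mark* its last block. Mark $[\bar s,2\bar s)$ as well.

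The completed runs are disjoint and $h$-heavy, so at most $P(h)+1\le2e^h$ blocks are marked. Every interval $Q\subseteq[0,2\bar s)$ that avoids the marked blocks has $m(Q)<h$.

Next, *select* each closed block $[\sigma,2\sigma]$ such that $\sigma\le\bar s$ and $\sigma$ is within a factor $\rho$ of the left end of a marked block. The number of selected blocks is

$$T\le2e^h(2\log_2\rho+1)\le2Re^h .$$

A *gap* is a maximal open interval of $(0,2\bar s)$ that avoids the selected blocks. Call a function $f$ *admissible* if:

- it is concave, piecewise linear and non-decreasing, with $f(0)=0$;
- it is constant on $[2\bar s,\infty)$;
- $\partial^+f(x)-\partial^-f(x')\le h+1$ for every gap $(x,x')$.

Convex combinations of admissible functions are admissible.

**Lemma 6.1.** *The function $f_{\mathbf I}(s)=F_{\mathbf I}(\min\{s,2\bar s\})$ is admissible, and $G_{f_{\mathbf I}}(R)=G_{\mathbf I}(R)$.*

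*Proof.* For a gap $(x,x')$, the interval $[x/\rho,\rho x')$ lies in $[0,2\bar s)$ and avoids the marked blocks. By Lemma 3.2(c), the slope drops by at most $h/\gamma\le h+1$ across the gap. The other conditions are immediate.

By Lemma 3.2(b) and the choice of $\bar s$, the slope of $F_{\mathbf I}$ beyond $2\bar s$ is below $h+2L\le R$. So $G_{\mathbf I}(R)$ is attained in $[0,2\bar s]$. □

### 6.2 Candidates and Scores

Many selected blocks may be suitable at once, whereas Lemma 5.1 tolerates only a few good candidates. We break ties with a tree.

Arrange the selected blocks in a balanced binary search tree. It has at most $\log_2T+1\le2R$ levels. Each node $v$ has its block $[\sigma_v,2\sigma_v]$ and a *region* $[x_v,x'_v]$. The region of the root is $[0,2\bar s]$. The left and right children of $v$ have regions $[x_v,\sigma_v]$ and $[2\sigma_v,x'_v]$.

Fix an admissible $f$. Let $d_v^-$ be the slope of its chord over $[x_v/\rho,x_v]$, with $d_v^-=+\infty$ if $x_v=0$. Let $d_v^+$ be the slope of its chord over $[x'_v,\rho x'_v]$. Define

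$$q_v=(b-d_v^-)_++(d_v^+-a)_+ .$$

For $y\ge0$, put

$$\ell(y)=\sup_{s>0}\frac{f(s)-y}{s},\qquad\ell_v(y)=\max_{s\in[\sigma_v,2\sigma_v]}\frac{f(s)-y}{s}.$$

For $\kappa>0$, we have $\ell(y)\le\kappa$ exactly when $y\ge G_f(\kappa)$.

There are two kinds of candidates. The symbol $\bot$ has value 0. For each node $v$ and each positive multiple $y$ of $\sigma_v$, the pair $(v,y)$ has value $y$. Their scores are

$$r(\bot)=(\ell(0)-b)_+,\qquad r(v,y)=\max\{\gamma q_v,\ \ a-2-\ell_v(y),\ \ \ell(y-\sigma_v)-b\}.\tag{4}$$

The first term in the maximum tests the region. The second penalizes values that are too large, and the third penalizes values that are too small.

> **Algorithm 2: Optimal PDP Sum**
> **Input:** $\mathbf I,\Phi,B,\beta$
> 1. If $H=\mu(\mathcal U)$, **return** 0.
> 2. Select the blocks and build the tree.
> 3. Define the scores $r$ by (4) with $f=f_{\mathbf I}$.
> 4. Draw a candidate from $p_r$ as in (3), and **return** its value.

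The next two lemmas show that these scores are regular.

**Lemma 6.2.** *For every admissible $f$, some candidate has score 0.*

*Proof.* Let $S$ be the set of all $s$ that maximize $f(s)-\kappa s$ for some $\kappa\in[a,b]$. It is a closed interval in $[0,2\bar s]$. The slope of $f$ exceeds $b$ to the left of $S$, and is below $a$ to the right of $S$.

If $0\in S$, then $\ell(0)\le b$ and $r(\bot)=0$. Otherwise $S$ meets a selected block, because it cannot lie inside a gap when $b-a>h+1$.

Walk down from the root. While the current block misses $S$, the interval $S$ lies on one side of it, and we move to the child on that side. We reach a node $v$ whose block meets $S$ and whose region contains $S$. Then $d_v^-\ge b$ and $d_v^+\le a$, so $q_v=0$.

Take a point $s\in S$ in the block of $v$, together with its $\kappa$. Let $y$ be the multiple of $\sigma_v$ in $[G_f(\kappa)+\sigma_v,\,G_f(\kappa)+2\sigma_v)$. Then $\ell(y-\sigma_v)\le\kappa\le b$ and $\ell_v(y)\ge\kappa-2\sigma_v/s\ge a-2$. Hence $r(v,y)=0$. □

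Call a candidate *bad* if its value lies outside $[G_f(R),f(2\bar s)]$.

**Lemma 6.3.** *For every admissible $f$, we have $W\le N$. Every bad candidate has score at least $z+L$, and the bad candidates have total weight $\sum w(c)\le Ne^{-L}$.*

*Proof.* **Weight at one node.** Since $\ell(y-\sigma_v)\ge\ell_v(y)$, the score $r(v,y)$ is at least the distance from $\ell_v(y)$ to $[a-2,b]$. Increasing $y$ by $\sigma_v$ lowers $\ell_v(y)$ by at least $1/2$.

So this distance is at most $R$ for at most $2(b-a+2+2R)+1\le6R+1$ candidates at $v$. The other candidates at $v$ have total weight at most $2e^{z-R}/(1-e^{-1/2})\le6e^{z-R}$. Consequently, for $0\le j\le R-z$:

$$\text{any set of candidates at }v\text{, each of weight at most }e^{-j}\text{, has total weight at most }7Re^{-j}.\tag{5}$$

**Exceptional nodes.** For $\kappa=1,\dots,R$, fix a maximizer $s_\kappa$ of $f(s)-\kappa s$. Put $s_0=\infty$ and $s_{R+1}=0$, so that the sequence is non-increasing. Call $v$ *exceptional* if $[x_v/\rho,\rho x'_v]$ contains one of $s_1,\dots,s_{R+1}$, and *ordinary* otherwise.

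Apart from the point 0, each region is a union of closed blocks, and regions on the same level share no block. For $s>0$, the interval $[s/\rho,\rho s]$ meets at most $2\log_2\rho+2\le R$ closed blocks. Only one region per level contains 0. Hence at most $(R+1)\cdot2R\cdot R\le3R^3$ nodes are exceptional.

**Ordinary nodes.** For an ordinary $v$, there is a $\kappa\in\{0,\dots,R\}$ with

$$s_{\kappa+1}<x_v/\rho<\rho x'_v<s_\kappa .$$

By concavity, $d_v^+\ge\kappa$, and if $\kappa<R$ then also $d_v^-\le\kappa+1$. This gives three bounds:

- $q_v\ge b-a-1$ in all cases;
- $q_v\ge b-1$ if $\kappa=0$;
- $q_v\ge R-a$ if $\kappa=R$.

Multiplying any of these bounds by $\gamma$ lowers it by at most 1. In particular, every candidate at an ordinary node has score at least $b-a-2=z+h$. By (5),

$$W\le1+7R\,(3R^3+Te^{-h})\le1+21R^4+14R^2\le N.\tag{6}$$

**Bad candidates.** If $y>f(2\bar s)$, then $\ell_v(y)<0$, so $r(v,y)\ge a-2=z+L$. If $y<G_f(R)$, then $\ell(y-\sigma_v)>R$, so $r(v,y)\ge R-b=z+L$. In the same way, $r(\bot)\ge z+L$ when $\bot$ is bad.

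We claim that a bad candidate $(v,y)$ at an ordinary node has score at least $z+L+h$. Note that $R\ge z+L+h$. There are four cases.

1. $y>f(2\bar s)$ and $\kappa=0$. Then $r\ge\gamma q_v\ge b-2\ge z+L+h$.
2. $y>f(2\bar s)$ and $\kappa\ge1$. Every $s$ in the block of $v$ satisfies $\rho s<s_1$. So $y>f(s_1)\ge f(s)+s_1-s\ge f(s)+(\rho-1)s$. Hence $\ell_v(y)\le1-\rho$ and $r\ge R$.
3. $y<G_f(R)$ and $\kappa=R$. Then $r\ge\gamma q_v\ge R-a-1\ge z+L+h$.
4. $y<G_f(R)$ and $\kappa<R$. Then $0<s_R<\sigma_v/\rho$. So $\ell(y-\sigma_v)\ge(f(s_R)-y+\sigma_v)/s_R\ge R+\rho$, and $r\ge R$.

Apply (5) to the bad candidates, with $j=L$ at exceptional nodes and $j=L+h$ at ordinary ones. This gives the bound in (6) multiplied by $e^{-L}$. □

**Theorem 6.4.** *For any $\Phi$ and $\beta\le1/4$, Algorithm 2 is $\Phi$-PDP. On every $\mathbf I$, its output lies in $[G_{\mathbf I}(R),\mathrm{Sum}(\mathbf I)]$ with probability at least $1-\beta$, for some $R\le H+O(\ln(H+2))$ that does not depend on $\mathbf I$. In particular, it has search cost $R$.*

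*Proof.* The case $H=\mu(\mathcal U)$ was settled at the start of the section.

Privacy first. Let $\mathbf I\overset{u}{\sim}\mathbf I'$, where $\mathbf I'$ is the larger instance, and put $f^\lambda=(1-\lambda)f_{\mathbf I}+\lambda f_{\mathbf I'}$. Each $f^\lambda$ is admissible, so its scores are regular by Lemmas 6.2 and 6.3.

Increase $\lambda$ by $\delta/\Phi(u)$. By Lemma 3.2(a), $f^\lambda(s)$ increases by an amount in $[0,\delta s]$. So $\ell$ and $\ell_v$ change by at most $\delta$. The slope of a chord over $[x,\rho x]$ changes by an amount in $[-\delta/(\rho-1),\ \rho\delta/(\rho-1)]$. The two slopes enter $q_v$ with opposite signs, so $q_v$ changes by at most

$$\frac{\delta}{\rho-1}+\frac{\rho\delta}{\rho-1}=\frac\delta\gamma .$$

Every score is therefore $\Phi(u)$-Lipschitz in $\lambda$, and Lemma 5.1 gives $\Phi$-PDP.

For utility, a bad candidate has score at least $z$, so it is drawn with probability $\eta w(c)$. By Lemma 6.3, these probabilities add up to at most $\eta Ne^{-L}\le\beta/10$. By Lemma 6.1, every other candidate has its value in $[G_{\mathbf I}(R),\mathrm{Sum}(\mathbf I)]$. □

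**Running time.** Assume that the public masses $m(\cdot)$ of runs are given. After the substitution $\theta=1/s$, each of $\ell(y)$ and $\ell_v(y)$ is an LP of size linear in the input. At each node, two LPs locate the at most $6R+1$ consecutive candidates whose $\ell_v(y)$ is within distance $R$ of $[a-2,b]$. Together with $\bot$, these include every candidate with $g(c)>0$. The remaining weights have an explicit geometric tail bound.

To sample from (3), draw a uniform $\xi\in(0,1)$ and accumulate $\eta w(c)$, first over these candidates and then outwards at all nodes in parallel. Return the candidate at which the total passes $\xi$. If instead the total plus the tail bound falls below $\xi$, sample from $g/Z$. The chance of being undecided decays geometrically with the number of rounds. Since $T\le t+1+\log_2\rho$, the expected number of LPs is $O(R(t+\log R))$.

## 7 LOWER BOUNDS

All instances in this section are tuple-level, and we identify an instance with its set of users holding nonzero values. Write $\bar\varepsilon=\varepsilon_{\max}$, and call $\mathbf I(u)/\Phi(u)$ the *scale* of $u$.

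We use two elementary facts. First, a finite set $V$ of users can be split greedily into two parts, each of mass at most $(\mu(V)+\bar\varepsilon)/2$.

Second, a user $u$ who is active in a run can be given a value in $\{1,\dots,B\}$ whose scale lies in that run. To see this, take a block $[\sigma,2\sigma)$ of the run in which $u$ is active, and the least integer $v\ge1$ with $v/\Phi(u)\ge\sigma$. Then $v\le B$. Also $v/\Phi(u)<2\sigma$: this follows from activity if $v=1$, and from $v\le2(v-1)$ otherwise.

**Theorem 7.1.** *Let $\beta\le1/4$ and $\omega=\log_2(h+\bar\varepsilon)+3$. If a $\Phi$-PDP mechanism has search cost $R$ on tuple-level instances, then*

$$R\ge H-3\bar\varepsilon-7-\ln(4\omega).$$

*Proof.* On a tuple-level instance, $F_{\mathbf I}(s)=\sum_u\min\{\mathbf I(u),s\Phi(u)\}$. By (1), the output lies in $[G_{\mathbf I}(R),2\,\mathrm{Sum}(\mathbf I)]$ with probability at least $1-\beta$. This has two consequences.

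- (i) If all scales are at least $x$ and $\mu(\mathbf I)\ge R+1$, then $G_{\mathbf I}(R)\ge x$. So $\Pr[\mathcal M(\mathbf I)<x]\le\beta$.
- (ii) If all scales are at most $x'$, then $\Pr[\mathcal M(\mathbf I)>2\mu(\mathbf I)x']\le\beta$.

**The cost of confidence.** Suppose $\mu(\mathcal U)\ge R+1$. Give value 1 to a set $\mathbf I$ of users with mass in $[R+1,R+1+\bar\varepsilon)$. The output is positive with probability at most $\beta$ on the empty instance, and with probability at least $1-\beta$ on $\mathbf I$.

Split $\mathbf I$ into two parts and consider the instance formed by one of them. Group privacy in both directions gives $1\le2\beta e^{(\mu(\mathbf I)+\bar\varepsilon)/2}$. Together with the case $\mu(\mathcal U)<R+1$, this yields

$$R\ge\min\{\mu(\mathcal U),2L\}-5-2\bar\varepsilon .$$

Let $k=h-1$ and $\Delta=\bar\varepsilon+\ln(4\omega)$. If $k\le\Delta$, the last bound proves the theorem. So assume $k>\Delta$.

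**A common set of conservative users.** By the definition of $h$, there are more than $e^k$ disjoint $k$-heavy runs. Let $x_0$ be the left end of the highest one. The others, $Q_j=[x_j,x'_j)$, number more than $e^k/2$ and lie below $x_0$.

Let $V$ be the set of users with $B/\Phi(u)\ge x_0$, so $\mu(V)\ge k+2L$. Choose users from $V$ one at a time, always taking one for whom the block containing $1/\Phi(u)$ is highest. Stop just before the mass would exceed $\max\{0,\,2\ln\frac1{4\beta}-\bar\varepsilon\}$. Call the resulting set $X$, and give each of its users the value $B$. Then

$$2L-5-2\bar\varepsilon\le\mu(X)\le2L .$$

Moreover, $X$ splits into parts $X_1$ and $X_2$, each of mass at most $\ln\frac1{4\beta}$.

For each $j$, the users outside $X$ who are active in $Q_j$ have mass at least $k$. This is clear if no user of $X$ is active in $Q_j$. Otherwise, note that $u\in V$ is active in $Q_j$ exactly when $1/\Phi(u)<x'_j$. By the order in which $X$ was chosen, all of $V\setminus X$ is then active in $Q_j$, and $\mu(V\setminus X)\ge k$.

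We can therefore form an instance $\mathbf I_j$, disjoint from $X$, with all scales in $Q_j$ and with mass in $[k-\Delta,\,k-\Delta+\bar\varepsilon)$.

**The packing.** Suppose for contradiction that $R+1\le k-\Delta+\mu(X)$. Let $C=2(h+\bar\varepsilon)$ and $A_j=[x_j,Cx'_j]$. By (i) and (ii),

$$\Pr[\mathcal M(\mathbf I_j\cup X)<x_j]\le\beta,\qquad\Pr[\mathcal M(\mathbf I_j)>Cx'_j]\le\beta .$$

On $\mathbf I_j\cup X_1$, group privacy bounds the probability of each of these two events by $1/4$. So the output lies in $A_j$ with probability at least $1/2$. Removing $\mathbf I_j$ gives

$$\Pr[\mathcal M(X_1)\in A_j]\ge\tfrac12e^{-k+\Delta-\bar\varepsilon}=2\omega e^{-k}.$$

Summed over $j$, these probabilities exceed $\omega$.

However, $y\in A_j$ only if the closure of $Q_j$ meets $[y/C,y]$. That interval meets at most $\log_2C+2=\omega$ closed blocks, so no point lies in more than $\omega$ of the $A_j$. This is a contradiction. Hence

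$$R>k-\Delta+\mu(X)-1\ge h+2L-\Delta-7-2\bar\varepsilon,$$

which proves the theorem. □

If $h\ge2$, then an $(h-1)$-heavy run exists, so $\mu(\mathcal U)\ge h-1+2L$ and $h\le H$. Theorems 6.4 and 7.1 therefore prove Theorem 1.2.

**Compare with the ratio guarantee.** One might hope to do better by asking only for a multiple of $\min_{\boldsymbol\tau}\mathrm{Error}(\mathbf I,\boldsymbol\tau)$ over integer thresholds, as in the introduction of [20]. When the privacy levels are well populated, the standard packing argument rules this out.

**Theorem 7.2.** *Let $\beta\le1/4$. Suppose each of $T_0\ge1$ blocks contains a number $v/\varepsilon$, where $v\in\{1,\dots,B\}$ and infinitely many users have privacy parameter $\varepsilon$. Suppose a $\Phi$-PDP mechanism has, on every tuple-level instance, error at most $R\cdot\min_{\boldsymbol\tau}\mathrm{Error}(\mathbf I,\boldsymbol\tau)$ with probability at least $1-\beta$, where $\boldsymbol\tau$ is integer-valued. Then, with $\omega'=\log_2(2R+1+\bar\varepsilon)+2$,*

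$$R\ge\ln(T_0/\beta^2)-\ln(4\omega')-1-2\bar\varepsilon .$$

*Proof.* For the $j$-th block, write $s_j=v/\varepsilon$. Let $\mathbf I_j$ consist of users with parameter $\varepsilon$ and value $v$, of mass in $[R+1,R+1+\bar\varepsilon)$. The thresholds $\boldsymbol\tau=\mathbf I_j$ have error $s_j$. So on $\mathbf I_j$ the output lies in $A_j=[s_j,(2R+1+\bar\varepsilon)s_j]$ with probability at least $1-\beta$.

On the empty instance, the output is nonzero with probability at most $\beta$. No point lies in more than $\omega'$ of the $A_j$. So on the empty instance some $A_j$ has probability $p\le\beta\omega'/T_0$.

Add the users of $\mathbf I_j$ one at a time, and let user $i$ be the first after whom $A_j$ has probability at least $1/2$. By group privacy, the users up to and including $i$ have mass at least $\ln\frac1{2p}$. Applying it to the complement of $A_j$, the users from $i$ onwards have mass at least $\ln\frac1{2\beta}$. Adding the two bounds gives $R+1+2\bar\varepsilon\ge\ln\frac1{4p\beta}$. □

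If every level $\varepsilon_{\max}2^{-i}\ge\varepsilon_{\min}$ has infinitely many users, then $T_0\ge\max\{t-1,1\}$. For such $\Phi$ with $\varepsilon_{\max}=O(1)$, the best ratio is therefore $(1+o(1))\ln(t/\beta^2)$ as $t/\beta\to\infty$, and Algorithm 2 attains it.

## 8 CONCLUSION AND FUTURE DIRECTIONS

For every privacy specification with parameters between a positive lower bound and a constant, we have determined the cost of competing with the best real-valued personalized truncation, up to an additive term logarithmic in that cost. The answer is the same with and without joint ownership.

Two questions remain open. The first is whether the additive term can be reduced to a constant. It is large at present: in the setting of Section 4, our bound for Algorithm 2 can be as high as 266, against 38 for Algorithm 1. The second is to find the leading constant for every $\Phi$ under the weaker ratio guarantee, which we have settled only for well-populated specifications.
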